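\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\est}{\hat{\Theta}_{\Pen}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Tail index and finiteness of risk of penalised likelihood estimates for Gaussian precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A penalty of logarithmic growth can make the penalised likelihood estimate of a Gaussian precision matrix exist with probability 1 when there are fewer observations than variables. The estimate may then be an unbounded function of the data, and it need not have a mean. We find its exact tail index, away from critical growth rates of the penalty, and so decide which moments and risks are finite. When the off-diagonal penalty is bounded, an explicit formula gives the index for every sample size and dimension. It shows that the weakest diagonal penalties giving existence produce a heavier tail than the pseudo-inverse of the sample covariance matrix. When the off-diagonal penalty grows logarithmically, and the sample size exceeds a bound depending only on the penalty, the dimension drops out. The estimate then has the tail index of the maximum likelihood estimate for $w$ variables, where $w$ is determined by the penalty.
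\end{abstract}

Let $S$ be the sample covariance matrix of $n$ observations from a $p$-variate Gaussian distribution. We study the sampling distribution of
\begin{equation*}
    \est \in \argmax_{\Theta \succ 0}\, \log\det\Theta - \tr(S\Theta) - \Pen(\Theta).
\end{equation*}
The leading case is a separable penalty, $\Pen(\Theta) = \sum_i \pen_D(\theta_{ii}) + \sum_{i<j}\pen(\theta_{ij})$.

\citet{Carter2025} showed that existence of $\est$ is decided by comparing the penalties with the logarithm. Suppose that $\pen_D(x)$ grows like $c_D\log x$ and that $S$ has $m_0$ zero eigenvalues. If $c_D>1$ the estimate exists for every $S$. If only $c_D>m_0/p$ it still exists with probability 1, a result that builds on \citet{CarterMolinari}. Since penalising the diagonal shrinks the estimate, \citet{Carter2025} suggests using the second bound to keep the diagonal penalty minimal.

Between the two bounds there is a null set of samples for which the estimate does not exist, and near this set the estimate is very large. We ask how often that happens. In particular, when does an estimate that exists with probability 1 also have finite risk?

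Our main results concern lower semicontinuous penalties for which
\begin{equation}\label{eq:A}
    c_D\sum_{i=1}^p \log\theta_{ii} - b \;\leq\; \Pen(\Theta) - c_O\sum_{i<j}\log(1+\abs{\theta_{ij}}) \;\leq\; c_D\sum_{i=1}^p\log(1+\theta_{ii}) + b
\end{equation}
for all $\Theta\succ0$, with constants $0\leq c_D<1$, $c_O\geq0$ and $b<\infty$. The case $c_O=0$ covers a logarithmic diagonal penalty combined with the SCAD penalty \citep{Fan2009}, the MCP \citep{Zhang2010} or the $l_0$ penalty. Separability is not required, so it also covers the partial correlation graphical lasso \citep{Carter2024,CarterMolinari}. The case $c_O>0$ covers the log-sum penalty \citep{Candes2008}.

Without a penalty the answer is classical, because $S^{-1}$ is inverse Wishart \citep{Edelman1988,vonRosen1988}. For penalised estimates with singular $S$, the closest work concerns existence alone \citep{Lauritzen2022,Carter2025,CarterMolinari,Arenaza2026}. Convergence rates such as those of \citet{Rothman2008} and \citet{Lam2009} hold in probability and do not control moments. We know of no earlier determination of the tail index of these estimates. The analogous question has been studied for simultaneous equation estimators \citep{Kinal1980}, and for posterior moments in binary regression under separation (\citealp{Ghosh2018}; see also the preprint arXiv:2612.22195).

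Two ingredients of our proofs are borrowed. The degenerate samples in Section \ref{sec:diag} have too many vectors in one subspace, which is the known obstruction to existence of Tyler's scatter estimator and its regularised versions \citep{Kent1988,Ollila2014}. Exposing a random matrix one vector at a time is standard in the study of small singular values \citep[see][]{Rudelson2009}.

Section \ref{sec:summary} states and discusses the results, and Section \ref{sec:bg} fixes notation. Section \ref{sec:MLE} recalls the unpenalised case and reduces the problem to a volume calculation. Bounded off-diagonal penalties are treated in Section \ref{sec:diag} and logarithmic ones in Section \ref{sec:joint}. Section \ref{sec:gen} deals with penalties outside \eqref{eq:A}.

\section{Summary of results and discussion}\label{sec:summary}

Let $r$ be the degrees of freedom of $S$, so $r=n$ if the mean is known and $r=n-1$ otherwise. We say that $\est$ has \emph{tail index} $\kappa/2$ if
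$$\Prob\big(\norm{\est}>t\big) = t^{-\kappa/2+o(1)} \qquad (t\to\infty).$$
Under \eqref{eq:A} our bounds also settle the moment of order exactly $\kappa/2$, so that $\E\norm{\est}^h<\infty$ if and only if $h<\kappa/2$. The Kullback--Leibler risk is then finite exactly when $\kappa\geq3$, and the squared Frobenius risk exactly when $\kappa\geq5$ (Lemma \ref{lem:risk}).

\subsection{Diagonal penalty}

Let $c_O=0$ and $m_0/p<c_D<1$, and suppose that $c_D$ is not a fraction with denominator at most $p$. Then (Proposition \ref{prop:diag})
\begin{equation}\label{eq:kappa}
    \kappa = \min\big\{\, k(r-v+k) \;:\; 1\leq k\leq v\leq p,\ \ k\geq c_D v \,\big\},
\end{equation}
where $k$ and $v$ are integers. The pair $(k,v)$ describes samples in which $v$ of the variables nearly satisfy $k$ linear relations. The formula holds on both sides of $r=p$, and $\kappa$ does not depend on the true covariance matrix.

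When $S$ is singular and $c_D$ is just above $m_0/p$, the formula gives $\kappa=\min\{m_0,r\}$ (Corollary \ref{cor:diag}).

\subsection{Joint penalties}

Let $c_O>0$, and suppose that the integer $w\geq1$ satisfies
\begin{equation}\label{eq:w}
    \gamma(w)<1<\gamma(w+1), \qquad\text{where}\quad \gamma(v) = v\,c_D + \binom{v}{2}c_O .
\end{equation}
If $r\geq 14+22/c_O$, then for every $p>w$, however large (Proposition \ref{prop:joint}),
$$\kappa = r-w+1 .$$
This is the value for the maximum likelihood estimate in dimension $w$. The inequality $\gamma(v)<1$ is the non-existence condition of \citet[Proposition 9]{Carter2025} for a model with $v$ variables. So the tail is governed by the largest submodels in which that condition holds.

\subsection{Generalisations}

If $c_D<1$, no off-diagonal penalty gives a tail index above $r/2$. The graphical lasso with unpenalised diagonal attains this value. If $c_D>1$, all moments are finite (Proposition \ref{prop:strong}). Both formulas for the tail index remain valid if we assume only that $\pen_D(x)/\log x\to c_D$ and $\pen(x)/\log\abs{x}\to c_O$ (Proposition \ref{prop:limit}).

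\subsection{Discussion}

With a bounded off-diagonal penalty, a minimal diagonal penalty gives finite squared error risk if and only if both $r$ and $p-r$ are at least 5. Its tail is always heavier than that of the pseudo-inverse of $S$, for which $\kappa=m_0+1$. The effect is greatest when $n$ is close to $p$. For example, take $n=p\geq7$ with unknown mean. The threshold on $c_D$ is $1/p$ for existence, $2/p$ for a finite mean and $2/(p-1)$ for finite squared error risk. Just above $1/p$ the tail index is $1/2$.

Three matters are left open. We do not determine the index at all critical growth rates. For $c_O>0$ we do not determine it when $r$ is below the bound in Proposition \ref{prop:joint}, although for fixed $c_D$ a bound of order $1/c_O$ is necessary for any result that holds for all $p$. Finally, our multiplicative constants depend on $p$, so the results say when the risk is finite but not how large it is.

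\section{Background and notation}\label{sec:bg}

We assume $p\geq2$, $r\geq1$ and a positive definite true covariance matrix $\Sigma$. After an orthogonal transformation of the observations, $S=XX^\top$, where the $p\times r$ matrix $X$ has independent $N_p(0,\Sigma/n)$ columns. The rows of $X$ are $x_1,\dots,x_p\in\mathbb{R}^r$, one for each variable. With probability 1, $m_0=\max\{p-r,0\}$. The density of $X$ is bounded below on bounded sets and decays exponentially in $\tr S$. No other property of it is used.

The objective function is written $l_\Pen(\Theta\mid S)$. Its maximiser need not be unique, and all results hold for every measurable choice $\est$. We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\vol$ for outer Lebesgue measure, and we put $\tau=2+\tr S$. For a vector $y$ and an index set $V$, the vector $y_V$ agrees with $y$ on $V$ and is zero elsewhere. A positive definite matrix $\Psi$ with diagonal part $\diag(\Psi)$ satisfies $\Psi\preceq p\diag(\Psi)$, because a correlation matrix has trace $p$.

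The letter $C$ denotes a finite positive constant that can change between occurrences. It may depend on $p$, $n$, $\Sigma$ and the penalty, but not on $X$ or on the variables $t$ and $R$. We always take $R\geq2$, so constant factors can be absorbed into $R^C$. In Lemmas \ref{lem:profile}--\ref{lem:rare} the constants depend only on $p$, $r$, $c_D$ and $c_O$. Condition \eqref{eq:A} is assumed throughout Sections \ref{sec:MLE}--\ref{sec:joint}.

\section{Maximum likelihood estimate and a reduction}\label{sec:MLE}

When $r\geq p$, the reciprocal of $(S^{-1})_{ii}$ is the squared distance from $x_i$ to the span of the other rows. It is a multiple of a $\chi^2_{r-p+1}$ variable, so the maximum likelihood estimate has $\kappa=r-p+1$. This number is the codimension of the set of $X$ for which the estimate fails to exist.

A penalised estimate has no closed form, and its eigenvalues can be large on several different scales at once. We therefore replace it by a class of matrices whose definition does not involve the data. For $\Psi=(\psi_{ij})\succ0$ let
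$$G(\Psi) = \log\det\Psi - c_D\sum_{i=1}^p\log\psi_{ii} - c_O\sum_{i<j}\log(1+\abs{\psi_{ij}}).$$
Call $\Psi$ \emph{$R$-stable} if $\Psi\succeq I$ and
$$G(\Psi')\leq G(\Psi)+\log R \qquad\text{whenever}\quad I\preceq\Psi'\preceq(2p+3)\Psi .$$

Call $\Theta$ a \emph{candidate} if, for some $T\geq1$, it maximises $l_\Pen(\cdot\mid S)$ over the positive definite matrices of norm at most $T$. By \eqref{eq:A} and Hadamard's inequality,
\begin{equation}\label{eq:hadamard}
    l_\Pen(\Theta\mid S)\leq(1-c_D)\log\det\Theta+b .
\end{equation}
As $l_\Pen$ is upper semicontinuous, a candidate exists for each $T$. Every global maximiser is a candidate.

\begin{lemma}\label{lem:stable}
Let $\Theta$ be a candidate and $\Psi=I+\Theta$.
\begin{enumerate}[label=(\roman*)]
    \item With $R=\tau^C$, the matrix $\Psi$ is $R$-stable and $\tr(S\Psi)\leq R$.
    \item If $\Theta$ is a global maximiser, then $G(\Psi')\leq G(\Psi)+\tr(S\Psi')+C$ for all $\Psi'\succeq I$.
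\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of $G(\Theta)$ in $\theta_{ii}$ is $(\Theta^{-1})_{ii}-c_D/\theta_{ii}$, which is positive. Hence $G(\Theta)\leq G(\Psi)$, and the lower bound in \eqref{eq:A} gives
$$l_\Pen(\Theta\mid S)\leq G(\Psi)-\tr(S\Theta)+b .$$
For $\Psi'\succeq I$ and $m\geq1$, the upper bound in \eqref{eq:A} gives
$$l_\Pen(\Psi'/m\mid S)\geq G(\Psi')-p\log m-\tr(S\Psi')/m-C .$$
Taking $m=1$ proves (ii).

For (i), let $I\preceq\Psi'\preceq(2p+3)\Psi$ and $m=2(2p+3)(1+\tr(S\Psi))$. Then $\norm{\Psi'/m}\leq\norm{\Psi}/2\leq T$, so $\Psi'/m$ is feasible and
\begin{equation}\label{eq:compare}
    G(\Psi')+\tr(S\Theta)\leq G(\Psi)+p\log(1+\tr(S\Psi))+C .
\end{equation}
The choice $\Psi'=\Psi$ yields $\tr(S\Psi)\leq\tr S+p\log(1+\tr(S\Psi))+C$, and so $\tr(S\Psi)\leq C\tau$. Inserting this in \eqref{eq:compare} proves stability.
\end{proof}

Define
$$\mathcal{U}_R(t) = \big\{X : \tr(XX^\top\Psi)\leq R \text{ for some $R$-stable $\Psi$ with } \norm{\Psi}\geq t\big\}.$$

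\begin{lemma}\label{lem:transfer}
Suppose that $\vol\,\mathcal{U}_R(t)\leq R^CF(t)$ for all $R,t\geq2$, where $F(t)\to0$ as $t\to\infty$. Then $\est$ exists with probability 1, and $\Prob(\norm{\est}>t)\leq CF(t)$ for $t\geq2$.
\end{lemma}
\begin{proof}
If $i-1\leq\tr S<i$ and some candidate has norm above $t$, then Lemma \ref{lem:stable} places $X$ in $\mathcal{U}_R(t)$ with $R=(i+2)^C$. The probability that some candidate has norm above $t$ is therefore at most
$$\sum_{i\geq1}Ce^{-i/C}(i+2)^CF(t)\leq CF(t).$$
In particular, with probability 1 all candidates have norm below some finite $T\geq1$. A candidate for this $T$ is then a maximiser for every larger radius, and so is a global maximiser.
\end{proof}

The next lemma converts tail bounds into statements about risk. Up to a factor $1/2$, the Kullback--Leibler loss is $\tr(\Sigma\est)-\log\det(\Sigma\est)-p$.

\begin{lemma}\label{lem:risk}
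Suppose that $\kappa$ is a positive integer and that, for large $t$,
$$t^{-\kappa/2}/C\leq\Prob\big(\norm{\est}>t\big)\leq Ct^{-\kappa/2}(\log t)^C.$$
Then, for $h>0$, $\E\norm{\est}^h<\infty$ if and only if $h<\kappa/2$. The squared Frobenius risk is finite if and only if $\kappa\geq5$, and the Kullback--Leibler risk is finite if and only if $\kappa\geq3$.
\end{lemma}
\begin{proof}
Integrating the tail gives the first claim, and the second is the case $h=2$. Since $x-\log x\geq x/2$, the Kullback--Leibler loss is at least $\tr(\Sigma\est)/2-p$. Comparing $\est$ with $I$ and using \eqref{eq:hadamard} gives $-\log\det\est\leq C\tau$, so the loss is at most $\tr(\Sigma\est)+C\tau$. Its expectation is thus finite exactly when $\E\norm{\est}$ is.
\end{proof}

\section{Diagonal penalty}\label{sec:diag}

In this section $c_O=0$ and $c=c_D\in(0,1)$. The eigenvalues of $\Psi$ are written $\lambda_1\geq\dots\geq\lambda_p$. We first show that a stable matrix with $v$ large diagonal entries has at least $cv$ eigenvalues of comparable size or larger.

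\begin{lemma}\label{lem:profile}
If $\Psi$ is $R$-stable, its $v$th largest diagonal entry is at most $R^C\lambda_{\lceil cv\rceil}$, for $v=1,\dots,p$.
\end{lemma}
\begin{proof}
Put $k=\lceil cv\rceil$ and write the $v$th largest diagonal entry as $M\lambda_k$. We may assume $M>1$. Apply the function
$$f(x)=\max\big\{\min\{x,\lambda_k\},\,x/M\big\}$$
to the eigenvalues of $\Psi$, and call the result $\Psi'$. For $x\geq1$ we have $1\leq f(x)\leq x$ and $f(x)\leq\lambda_k+x/M$. Hence $I\preceq\Psi'\preceq\Psi$ and $\Psi'\preceq\lambda_kI+\Psi/M$.

It follows that no diagonal entry increases, and that each of the $v$ largest satisfies $\psi'_{ii}\leq2\psi_{ii}/M$. Only the first $k-1$ eigenvalues change, each by a factor of at most $M$. Therefore
$$\log R\geq G(\Psi')-G(\Psi)\geq(cv-k+1)\log M-cv\log2 .$$
Since $cv>k-1$, this gives $M\leq R^C$.
\end{proof}

The following volume bound handles all scales at once. It does not use stability.

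\begin{lemma}\label{lem:volume}
Fix numbers $\ell_1\geq\dots\geq\ell_p\geq1$ and $d_1,\dots,d_p\geq1$, and put
$$k(s)=\#\{j:\ell_j>s\},\qquad v(s)=\#\{i:d_i>s\}.$$
Consider the set of $X$ for which some $\Psi\succ0$ has $\lambda_j\geq\ell_j$ for all $j$, $\psi_{ii}\leq Rd_i$ for all $i$, and $\tr(XX^\top\Psi)\leq R$. Its volume is at most
$$R^C\exp\left(-\frac12\int_1^\infty k(s)\big(r-v(s)+k(s)\big)\frac{ds}{s}\right).$$
\end{lemma}
\begin{proof}
Take the Cholesky decomposition of $\Psi$, pivoting at each step on the largest remaining diagonal entry. There are $p!$ possible pivot orders and the claimed bound is the same for each, so we treat the order $1,\dots,p$. Then
$$\Psi=\sum_{j=1}^p\mu_jz_jz_j^\top,$$
where $z_{ji}=0$ for $i<j$, $z_{jj}=1$ and $\abs{z_{ji}}\leq1$. The sum of the terms from $j$ onwards differs from $\Psi$ by a matrix of rank $j-1$, so its norm is at least $\lambda_j$. Its largest diagonal entry is $\mu_j$, and hence $\mu_j\geq\ell_j/p$. Also $\mu_jz_{ji}^2\leq\psi_{ii}$ and $\mu_j\norm{X^\top z_j}^2\leq R$. Thus
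\begin{equation}\label{eq:chol}
    \ell_jz_{ji}^2\leq pR\min\{d_i,\ell_j\},\qquad \ell_j\norm{X^\top z_j}^2\leq pR .
\end{equation}

Define
$$A_j=I_r+\sum_{i>j}\min\{d_i,\ell_j\}\,x_ix_i^\top .$$
We have $x_j=X^\top z_j-\sum_{i>j}z_{ji}x_i$. By \eqref{eq:chol} and the Cauchy--Schwarz inequality, $\ell_j(u^\top x_j)^2\leq p^2R\,u^\top A_ju$ for every $u\in\mathbb{R}^r$. Equivalently,
\begin{equation}\label{eq:ellipsoid}
    x_j^\top A_j^{-1}x_j\leq p^2R/\ell_j .
\end{equation}

Next we bound $\det A_j$. Let $D$ and $D_j$ be diagonal with entries $d_i$ and $\min\{d_i,\ell_j\}$ respectively. From $\Psi\preceq pRD$ and $\tr(XX^\top\Psi)\leq R$ we obtain $D^{-1}\preceq pR\Psi^{-1}$ and $XX^\top\preceq R\Psi^{-1}$. Hence
$$D_j^{-1}+XX^\top\preceq(p+1)R\,\Psi^{-1}+I/\ell_j ,$$
and so
\begin{equation}\label{eq:detA}
\begin{split}
    \det A_j&\leq\det(I_r+X^\top D_jX)=\det D_j\,\det(D_j^{-1}+XX^\top)\\
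    &\leq R^C\prod_{i=1}^p\frac{\min\{d_i,\ell_j\}}{\min\{\ell_i,\ell_j\}}
    =R^C\exp\left(\int_1^{\ell_j}\big(v(s)-k(s)\big)\frac{ds}{s}\right).
\end{split}
\end{equation}

The bound \eqref{eq:ellipsoid} and the final bound on $\det A_j$ do not involve $\Psi$, and $A_j$ depends only on $x_{j+1},\dots,x_p$. Given these rows, the set of $x_j$ for which both bounds hold is either empty or an ellipsoid of volume at most
$$R^C\exp\left(-\frac12\int_1^{\ell_j}\big(r-v(s)+k(s)\big)\frac{ds}{s}\right).$$
Integrate over $x_1$, then $x_2$, and so on. In the resulting product, each $s$ is counted $k(s)$ times.
\end{proof}

Let $K=\lceil cp\rceil$. For $k=1,\dots,K$ put
$$v_k=\min\{p,\lfloor k/c\rfloor\},\qquad\kappa_k=k(r-v_k+k).$$
Suppose that $c>m_0/p$. Every pair in \eqref{eq:kappa} then has $v-k\leq(1-c)p<r$, so $\kappa\geq1$. For $k\leq K$ the best choice of $v$ is $v_k$, and pairs with $k>K$ give values above $\kappa_K$. Hence $\kappa=\min_k\kappa_k$. Let $\nu$ be the number of $k$ with $\kappa_k=\kappa$.

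\begin{myprop}\label{prop:diag}
Let $c_O=0$ and $m_0/p<c_D<1$, and define $\kappa$ by \eqref{eq:kappa}. Then $\est$ exists with probability 1 and, for large $t$,
$$\Prob\big(\norm{\est}>t\big)\leq Ct^{-\kappa/2}(\log t)^{\nu-1}.$$
If the minimum in \eqref{eq:kappa} is attained at a pair with $k>c_Dv$, then also
$$\Prob\big(\norm{\est}>t\big)\geq t^{-\kappa/2}/C .$$
This condition is automatic unless $c_D$ is a fraction with denominator at most $p$.
\end{myprop}
\begin{proof}
\emph{Upper bound.} Let $X\in\mathcal{U}_R(t)$, with corresponding matrix $\Psi$. For $j\leq K$ let $\ell_j$ be $\lambda_j$ rounded down to a power of 2, and for $j>K$ let $\ell_j=1$. Write $\ell_k/\ell_{k+1}=2^{i_k}$ for $k\leq K$. The $i_k$ are non-negative integers with sum at least $\log_2t-1$.

Order the variables by decreasing $\psi_{ii}$, at the cost of a factor $p!$. By Lemma \ref{lem:profile}, the hypotheses of Lemma \ref{lem:volume} hold with $d_v=\ell_{\lceil cv\rceil}$ and with $R^C$ in place of $R$. For $\ell_{k+1}\leq s<\ell_k$ we have $k(s)=k$ and $v(s)=v_k$. Summing over the possible $(i_1,\dots,i_K)$ gives
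$$\vol\,\mathcal{U}_R(t)\leq R^C\sum_{i_1+\dots+i_K\geq\log_2t-1}2^{-(\kappa_1i_1+\dots+\kappa_Ki_K)/2}.$$
The terms with $i_1+\dots+i_K=i$ add up to at most $C(1+i)^{\nu-1}2^{-\kappa i/2}$, because each index with $\kappa_k>\kappa$ contributes a convergent geometric series. The whole sum is thus at most $Ct^{-\kappa/2}(\log t)^{\nu-1}$, and Lemma \ref{lem:transfer} applies.

\emph{Lower bound.} Take a minimising pair with $k>cv$, and put $j=v-k<r$. Fix a closed ball $\mathcal{H}$ of $k\times j$ matrices on which no minor of any size vanishes. Consider the $X$ with the following properties.
\begin{itemize}
    \item Rows $k+1,\dots,v$ form a $j\times r$ matrix $Y$ with singular values in $[1,2]$.
    \item The first $k$ rows form the matrix $HY+\Xi$, where $H\in\mathcal{H}$ and each row of $\Xi$ is orthogonal to the rows of $Y$ and has norm at most $t^{-1/2}$.
    \item All other rows have norm at most 1.
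\end{itemize}
When $j=0$, omit $Y$ and $H$. These $X$ are bounded uniformly in $t$ and fill a volume of at least $t^{-k(r-j)/2}/C$. Their probability is therefore at least $t^{-\kappa/2}/C$.

For such an $X$ let $\Psi=I+\est$. It suffices to show that $\norm{\Psi}\geq t/C$, so assume $\norm{\Psi}\leq t$. Let $Z$ be the $p\times k$ matrix $(I_k,\,-H,\,0)^\top$ and put $\Psi'=\Psi+tZZ^\top$. Since $Z^\top X=\Xi$, Lemma \ref{lem:stable}(i) gives $\tr(S\Psi')\leq C$.

All $k\times k$ minors from the first $v$ rows of $Z$ are bounded away from zero. Using $\Psi^{-1}\succeq\diag(\Psi)^{-1}/p$ and the Cauchy--Binet formula,
$$\frac{\det\Psi'}{\det\Psi}=\det(I_k+tZ^\top\Psi^{-1}Z)\geq\frac1C\max_{\substack{J\subseteq\{1,\dots,v\}\\ \abs{J}=k}}\prod_{i\in J}\frac{t}{\psi_{ii}}\geq\frac1C\prod_{i=1}^v\left(\frac{t}{\psi_{ii}}\right)^{k/v}.$$
The first $v$ diagonal entries of $\Psi'$ are at most $Ct$ and the others are unchanged. Lemma \ref{lem:stable}(ii) now gives
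$$C\geq\left(\frac kv-c\right)\sum_{i=1}^v\log\frac{t}{\psi_{ii}}\geq(k-cv)\log\frac{t}{\norm{\Psi}} .$$
As $k>cv$, we conclude that $\norm{\Psi}\geq t/C$.
\end{proof}

The existence threshold in Proposition \ref{prop:diag} is that of \citet{CarterMolinari} and \citet[Corollary 2]{Carter2025}; the new content is the tail. When $\nu=1$ the two bounds agree up to a constant. When $\nu>1$ we do not claim that the logarithmic factor is sharp, but by Lemma \ref{lem:risk} it has no effect on which moments are finite.

\begin{mycor}\label{cor:diag}
Let $c_O=0$ and $m_0/p<c_D<1$.
\begin{enumerate}[label=(\roman*)]
    \item Suppose that $c_D$ is not a fraction with denominator at most $p$. Then $\E\norm{\est}^h<\infty$ if and only if $c_D>k/v$ for all integers $1\leq k\leq v\leq p$ with $k(r-v+k)\leq2h$.
    \item If $c_D>1/2$, both bounds of Proposition \ref{prop:diag} hold with $\kappa=r$.
    \item If $r<p$ and $c_D<m_0/(p-1)$, both bounds hold with $\kappa=\min\{m_0,r\}$.
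\end{enumerate}
\end{mycor}
\begin{proof}
The condition in (i) says that $\kappa>2h$. For the other parts, take a pair in \eqref{eq:kappa} and put $j=v-k$. Both $k$ and $r-j$ are positive integers, so $k(r-j)\geq k+r-j-1$.

If $c>1/2$ then $k>j$, and so $k(r-j)\geq r$. The pair $(1,1)$ attains this value and has $k>cv$, which proves (ii).

If $m_0\geq r$ then $c>m_0/p\geq1/2$, and (iii) follows from (ii). If $m_0<r$, the inequality $k>m_0v/p$ gives $k>m_0j/r\geq m_0-(r-j)$, and so $k(r-j)\geq m_0$. The pair $(m_0,p-1)$ attains this value and has $k>cv$.
\end{proof}

\section{Joint diagonal and off-diagonal penalties}\label{sec:joint}

Now let $c_O>0$, let $w$ satisfy \eqref{eq:w}, and assume $p>w$. The diagonal rate $c_D$ may be zero. Lemma \ref{lem:profile} is no longer available, because changing the eigenvalues of $\Psi$ can turn small off-diagonal entries into large ones. We show instead that, outside a set of negligible volume, one eigenvalue dominates and its eigenvector is concentrated on $w$ variables.

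For $\Psi\succeq I$, let $e$ be a unit eigenvector for $\lambda_1$ and put
$$y=\sqrt{\lambda_1-1}\;e,\qquad Q=\Psi-yy^\top,\qquad\Lambda=\lambda_2\cdots\lambda_p .$$
Then $I\preceq Q\preceq\Lambda I$, $\det Q=\Lambda$ and $Qe=e$. Order the variables so that $\abs{y_1}\geq\dots\geq\abs{y_p}$, and set $y_{p+1}=0$. Note that $1+y_1^2\geq\lambda_1/p$. Let $V=\{1,\dots,w\}$ and $W=\{1,\dots,w+1\}$, and define
$$\Pi(\Psi)=\prod_{i<j,\ j>w+1}(1+\abs{\psi_{ij}}),\qquad a=\frac1{c_O}+\binom{w+1}{2},\qquad\eta=\frac1{2a+2}.$$
Thus $\Pi$ measures the off-diagonal entries outside the block $W\times W$.

We use two elementary facts. Since $Q\succeq I$ and the entries of $Q$ are at most $\Lambda$ in absolute value,
\begin{equation}\label{eq:entries}
    \psi_{ii}\geq1+y_i^2,\qquad 1+\abs{y_iy_j}\leq2\Lambda(1+\abs{\psi_{ij}}).
\end{equation}
Also, if $u=\alpha y+u'$ with $\abs{\alpha}\leq1$ and $\max_i\abs{u'_i}\leq1$, then
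\begin{equation}\label{eq:dom}
    uu^\top\preceq2yy^\top+2pI\preceq(2p+2)\Psi .
\end{equation}

\begin{lemma}\label{lem:structure}
There is a constant $C_1$ such that every $R$-stable $\Psi$ has the following properties.
\begin{enumerate}[label=(\roman*)]
    \item $\Pi(\Psi)\leq R^C\Lambda^a$.
    \item If $\lambda_1\geq R^{C_1}$ and $\Lambda\leq\lambda_1^\eta$, then $\abs{y_{w+1}}\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a vector $u$ write
$$\Gamma(u)=c_D\sum_i\log(1+u_i^2)+c_O\sum_{i<j}\log(1+\abs{u_iu_j}).$$
Applying \eqref{eq:entries} inside the block $W\times W$ gives
$$G(\Psi)\leq\log\lambda_1-\Gamma(y_W)+c_O\log\big(\Lambda^a/\Pi(\Psi)\big)+C .$$
Let $m=\max\{1,y_{w+1}^2\}$ and $\Psi'=I+y_Vy_V^\top/m$. By \eqref{eq:dom}, $\Psi'\preceq(2p+3)\Psi$. Moreover $G(\Psi')\geq\log(\lambda_1/(pm))-\Gamma(y_V/\sqrt m)$. Stability therefore yields
\begin{equation}\label{eq:step1}
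    \Gamma(y_W)-\Gamma(y_V/\sqrt m)-\log m+c_O\log\big(\Pi(\Psi)/\Lambda^a\big)\leq\log R+C .
\end{equation}
If $m=1$, then (i) follows from $\Gamma(y_W)\geq\Gamma(y_V)$. If $m>1$, all non-zero entries of $y_W$ and $y_V/\sqrt m$ are at least 1 in absolute value. Replacing $\log(1+x)$ by $\log x$ in the non-zero terms then costs only a constant, so
$$\Gamma(y_W)-\Gamma(y_V/\sqrt m)\geq\gamma(w+1)\log m+c_O\sum_{i=1}^w\log\frac{\abs{y_i}}{\abs{y_{w+1}}}-C .$$
As $\gamma(w+1)>1$, inequality \eqref{eq:step1} gives
\begin{equation}\label{eq:ratio}
    \Pi(\Psi)\,\abs{y_1}/\abs{y_{w+1}}\leq R^C\Lambda^a ,
\end{equation}
which completes the proof of (i).

For (ii), suppose that $\lambda_1\geq R^{C_1}$, $\Lambda\leq\lambda_1^\eta$ and $\abs{y_{w+1}}>1$. Then $y_1^2\geq\lambda_1/(2p)$. Part (i) gives $\abs{y_1y_{w+2}}\leq\Pi(\Psi)+\Lambda\leq R^C\Lambda^a$. Using this, \eqref{eq:ratio} and $1-2a\eta=2\eta$, we find
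$$y_{w+1}^2\geq R^{-C}\lambda_1^{2\eta},\qquad y_{w+2}^2\leq R^C\lambda_1^{-2\eta}.$$
Put $M=\lambda_1^{\eta/2}$. If $C_1$ is large enough, then $y_{w+1}^2\geq2M\Lambda$ and $My_{w+2}^2\leq1$. Define
$$\tilde y=y_W/\sqrt M+\sqrt M\,(y-y_W),\qquad\Psi''=Q+\tilde y\tilde y^\top .$$
By \eqref{eq:dom}, $I\preceq\Psi''\preceq(2p+3)\Psi$. The entries of $\Psi''$ and $\Psi$, including the diagonal ones, compare as follows.
\begin{itemize}
    \item If $i,j\in W$, then $\abs{\psi_{ij}}\geq\abs{y_iy_j}/2$ and $1+\abs{\psi''_{ij}}\leq2\abs{y_iy_j}/M$.
    \item If exactly one of $i,j$ is in $W$, then $\psi''_{ij}=\psi_{ij}$.
    \item If neither is in $W$, then $\abs{\psi''_{ij}-\psi_{ij}}\leq1$.
\end{itemize}
Further, $Q^{-1}\succeq ee^\top$ and $e^\top\tilde y\geq\norm{y}/\sqrt M$, so
$$\det\Psi''=\Lambda\,(1+\tilde y^\top Q^{-1}\tilde y)\geq\Lambda\,(1+\norm{y}^2/M)\geq\det\Psi/M .$$
Hence
$$\log R\geq G(\Psi'')-G(\Psi)\geq\big(\gamma(w+1)-1\big)\log M-C .$$
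Since $M\geq R^{C_1\eta/2}$, this is impossible for large $C_1$.
\end{proof}

It remains to control the matrices with $\Lambda>\lambda_1^\eta$. Let $\mathcal{X}_R(t)$ be the set of $X$ such that $\tr(XX^\top\Psi)\leq R$ for some $R$-stable $\Psi$ with $t\leq\lambda_1<2t$ and $\Lambda>\lambda_1^\eta$. Our condition on the sample size is
\begin{equation}\label{eq:r}
    r>6+6/c_O+4w(w+1).
\end{equation}
Because $\binom{w+1}{2}\leq2\binom w2+1<2/c_O+1$, it holds whenever $r\geq14+22/c_O$.

\begin{lemma}\label{lem:rare}
Under \eqref{eq:r} there is a $\delta>0$ such that $\vol\,\mathcal{X}_R(t)\leq R^Ct^{-(r-w+1)/2-\delta}$ for all $R,t\geq2$.
\end{lemma}
\begin{proof}
Fix an ordering of the variables and a power of two $L\geq\max\{1,t^\eta/2\}$. Let $\mathcal{X}$ be the part of $\mathcal{X}_R(t)$ arising from matrices $\Psi$ with this ordering and with $L\leq\Lambda<2L$. We shall bound the volume of a set of pairs $(X,\Phi)$ from below and from above.

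\emph{Each $X$ is compatible with many matrices.} Take $X\in\mathcal{X}$ and a corresponding $\Psi$. Put
$$\beta=1/\max\{1,y_{w+2}^2\},\qquad B=I+\beta\,y_Wy_W^\top .$$
By \eqref{eq:dom}, $B\preceq(2p+3)\Psi$. If $\beta<1$, multiplying the inequalities \eqref{eq:entries} for the pairs $(i,w+2)$ with $i\in W$ gives $\beta^{-(w+1)}\leq(2\Lambda)^{w+1}\Pi(\Psi)$. This is also true if $\beta=1$. By Lemma \ref{lem:structure}(i),
\begin{equation}\label{eq:beta}
    \beta^{w+1}\geq R^{-C}L^{-(a+w+1)} .
\end{equation}

For symmetric $E$ with $\norm{E}\leq1/4$, let $\tilde E$ be $E$ with its block $E_{WW}$ replaced by $B_{WW}^{1/2}E_{WW}B_{WW}^{1/2}$. The block diagonal part of $\tilde E$ lies between $-B/4$ and $B/4$, and the remaining part has norm at most $1/4$. So $B/2\preceq B+\tilde E\preceq3B/2$, and
$$\Phi=\Psi+B+\tilde E$$
satisfies $\Psi\preceq\Phi\preceq C\Psi$. Its off-diagonal entries outside $W\times W$ are within $1/4$ of those of $\Psi$. Hence $\tr(XX^\top\Phi)\leq CR$, and $\Phi$ belongs to
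$$\mathcal{P}=\big\{\Phi\succeq I:\ t/p\leq\phi_{11}\leq\norm{\Phi}\leq Ct,\ \ tL\leq\det\Phi\leq CtL,\ \ \Pi(\Phi)\leq R^CL^a\big\},$$
where $\Pi$ refers to the fixed ordering.

The map $E\mapsto\tilde E$ has Jacobian $(\det B)^{(w+2)/2}$, and $\det B\geq\beta t/p$. By \eqref{eq:beta}, the matrices $\Phi$ obtained from this one $X$ fill a volume of at least
\begin{equation}\label{eq:fibre}
    R^{-C}\,t^{(w+2)/2}\,L^{-(a+w+1)} .
\end{equation}

\emph{The volume of $\mathcal{P}$.} Keep the off-diagonal entries of $\Phi$ as coordinates, and replace the diagonal entries by the Cholesky pivots in the order $1,\dots,p$. This change of variables is triangular with unit Jacobian. On $\mathcal{P}$ the coordinates are restricted as follows.
\begin{itemize}
    \item The pivots are at least 1 and have product at most $CtL$.
    \item The $w$ entries $\phi_{1j}$ with $2\leq j\leq w+1$ are at most $Ct$ in absolute value.
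    \item The Schur complement of $\phi_{11}$ has eigenvalues at least 1 and determinant at most $CL$, so its norm is at most $CL$. Hence each of the $\binom w2$ entries $\phi_{ij}$ with $2\leq i<j\leq w+1$ is within $CL$ of $\phi_{1i}\phi_{1j}/\phi_{11}$.
    \item The remaining entries satisfy $\Pi(\Phi)\leq R^CL^a$.
\end{itemize}
The set $\{u\in[1,\infty)^d:\prod_iu_i\leq U\}$ has volume at most $U(1+\log U)^{d-1}$. Applying this to the first and last groups gives
$$\vol\,\mathcal{P}\leq R^C\,t^{w+1}L^{1+\binom w2+a}\big(\log(2tL)\big)^C .$$

\emph{Conclusion.} For $\Phi\in\mathcal{P}$, the ellipsoid $\{X:\tr(XX^\top\Phi)\leq CR\}$ has volume at most $R^C(tL)^{-r/2}$. By Fubini's theorem and \eqref{eq:fibre},
$$\vol\,\mathcal{X}\leq R^C\,t^{-(r-w)/2}L^{-g}\big(\log(2tL)\big)^C,\qquad g=\frac r2-2-2a-\binom{w+1}{2}.$$
Condition \eqref{eq:r} says that $g>a+1$, which is the same as $\eta g>1/2$. Summing over the orderings and over $L\geq t^\eta/2$ proves the lemma for any $0<\delta<\eta g-1/2$.
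\end{proof}

\begin{myprop}\label{prop:joint}
Let $c_O>0$, let $w$ satisfy \eqref{eq:w} and let $r$ satisfy \eqref{eq:r}. For every $p>w$, the estimate $\est$ exists with probability 1 and, for large $t$,
$$t^{-(r-w+1)/2}/C\;\leq\;\Prob\big(\norm{\est}>t\big)\;\leq\;C\,t^{-(r-w+1)/2}.$$
\end{myprop}
\begin{proof}
Write $\kappa=r-w+1$.

\emph{Upper bound.} By Lemma \ref{lem:transfer} it is enough to show that $\vol\,\mathcal{U}_R(t)\leq R^Ct^{-\kappa/2}$. Every $X\in\mathcal{U}_R(t)$ has $\tr(XX^\top)\leq R$, so this is immediate if $t<R^{C_1}$. Let $t\geq R^{C_1}$, and take $X\in\mathcal{U}_R(t)$ with corresponding $\Psi$.

If $\Lambda>\lambda_1^\eta$, then $X\in\bigcup_{i\geq0}\mathcal{X}_R(2^it)$, and Lemma \ref{lem:rare} gives the required bound on this set. Otherwise Lemma \ref{lem:structure}(ii) gives $\abs{y_i}\leq1$ outside $V$, so
\begin{equation}\label{eq:relation}
    \norm{X^\top y_V}\leq\norm{X^\top y}+\sqrt p\,\norm{X}\leq C\sqrt R .
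\end{equation}
Dividing by $y_1$ shows that one row of $X$ is within $C\sqrt{R/t}$ of the span of $w-1$ other rows. The $X$ with this property and with $\tr(XX^\top)\leq R$ have volume at most $R^Ct^{-\kappa/2}$.

\emph{Lower bound.} From here on the variables keep their original order, and $V_0=\{1,\dots,w\}$. Parametrise $X=X(\zeta,\xi)$ by $\zeta=(\alpha_2,\dots,\alpha_w,x_2,\dots,x_p)$ and $\xi\in\mathbb{R}^\kappa$, through
$$x_1=\sum_{i=2}^w\alpha_ix_i+(0,\xi).$$
Choose a point $\zeta_0$ at which every $\alpha_i$ is non-zero, any $r$ or fewer of $x_2,\dots,x_p$ are linearly independent, and the first $w-1$ coordinates of $x_2,\dots,x_w$ form an invertible matrix.

At $(\zeta_0,0)$, every set $V'\neq V_0$ of $w$ rows is linearly independent. This is clear if $1\notin V'$. If $1\in V'$, then $V'$ omits some $x_i$ with $2\leq i\leq w$, and $x_i$ has a non-zero coefficient in $x_1$. The claim follows because the rows in $(V'\cup V_0)\setminus\{1\}$, of which there are at most $2w-2\leq r$, are independent.

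Let $\zeta$ range over a small closed ball $\mathcal{Z}$ about $\zeta_0$, and keep $\xi$ small. Then $X$ is bounded, and both the $\abs{\alpha_i}$ and the Jacobian of the parametrisation are bounded above and away from zero. The smallest singular value of each set $V'\neq V_0$ of $w$ rows is bounded away from zero, and so is that of rows $2,\dots,w$.

Let $\norm{\xi}\leq t^{-1/2}$ and $\Psi=I+\est$. By Lemma \ref{lem:stable}(i), $\Psi$ is $R$-stable and $\tr(S\Psi)\leq R$ for a constant $R$. We shall show that $\lambda_1\geq t/C$ unless $\zeta$ lies in a set whose volume tends to zero as $t\to\infty$. The remaining pairs $(\zeta,\xi)$ have probability at least $t^{-\kappa/2}/C$, so this will finish the proof. We may assume $\lambda_1\leq t$.

Put $z=(1,-\alpha_2,\dots,-\alpha_w,0,\dots,0)^\top$, so that $\norm{X^\top z}\leq t^{-1/2}$. Lemma \ref{lem:stable}(ii) with $\Psi'=I+tzz^\top$ gives
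$$\big(1-\gamma(w)\big)\log t\leq G(\Psi)+C\leq p\log\lambda_1+C .$$
Hence there is an $\epsilon_0>0$ such that $\lambda_1\geq2t^{\epsilon_0}$ for large $t$.

Suppose that $\Lambda>\lambda_1^\eta$, and let $s\in[t^{\epsilon_0},t]$ be the power of 2 with $s\leq\lambda_1<2s$. Replacing $\xi$ by any $\xi'$ with $\norm{\xi'}\leq s^{-1/2}$ moves $X$ by at most $2s^{-1/2}$. This keeps $\tr(XX^\top\Psi)$ below a constant $R'\geq R$. Stability does not involve the data, so $X(\zeta,\xi')\in\mathcal{X}_{R'}(s)$ for all such $\xi'$. These $\xi'$ fill a volume of order $s^{-\kappa/2}$. By Lemma \ref{lem:rare} and Fubini's theorem, $\zeta$ therefore lies in a set, depending only on $s$, of volume at most $Cs^{-\delta}$. The union of these sets over $s\geq t^{\epsilon_0}$ has volume at most $Ct^{-\epsilon_0\delta}$.

For all other $\zeta$ we have $\Lambda\leq\lambda_1^\eta$. Then \eqref{eq:relation} holds, with $V$ indexing the $w$ largest $\abs{y_i}$. As $\norm{y_V}^2\geq\lambda_1/C$ is large, the bounds on the singular values force $V=V_0$. Since $y_1^2\leq t$, we also get
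$$\norm{X^\top(y_{V_0}-y_1z)}\leq C .$$
The vector $y_{V_0}-y_1z$ is supported on $\{2,\dots,w\}$, so its norm is at most $C$. It follows that $y_i^2\geq\lambda_1/C$ for every $i\in V_0$. Thus, for large $t$,
$$\abs{\psi_{ij}}\geq\abs{y_iy_j}-\lambda_1^\eta\geq\lambda_1/C\qquad(i,j\in V_0).$$

Finally let $\Psi'=\Psi+tzz^\top$, for which $\tr(S\Psi')\leq C$. We have
$$\det\Psi'/\det\Psi=1+tz^\top\Psi^{-1}z\geq t/\lambda_1 .$$
Only the entries in $V_0\times V_0$ change, and their new absolute values are at most $Ct$. Lemma \ref{lem:stable}(ii) gives $(1-\gamma(w))\log(t/\lambda_1)\leq C$, and so $\lambda_1\geq t/C$.
\end{proof}

For example, take $\pen_D=0$ and $\pen(x)=\frac12\log(1+\abs{x})$. Then $w=2$, and the tail index is $(r-1)/2$ for all $r\geq43$ and $p\geq3$.

Some lower bound on $r$ is needed if $p$ is to be arbitrary. For each $i>r$, with probability 1, $S$ has a null vector $z_i$ supported on $\{1,\dots,r,i\}$ with $i$th entry 1. The matrix $\sum_iz_iz_i^\top$ has rank $p-r$ and at most $rp$ non-zero entries above the diagonal. Along $I+t\sum_iz_iz_i^\top$, the objective is therefore at least
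$$\big(p(1-c_D-rc_O)-r\big)\log t-O(1).$$
So if $r<(1-c_D)/c_O$, the estimate does not exist for large $p$.

\section{Generalisations}\label{sec:gen}

In this section \eqref{eq:A} is dropped. The penalty is separable, with $\pen_D$ and $\pen$ continuous and non-negative and $\pen_D$ non-decreasing.

\subsection{Stronger penalties}

Propositions \ref{prop:diag} and \ref{prop:joint} never give an index above $r/2$. The reason is that a single variable can have a small sample variance, and only the diagonal penalty can compensate for this.

\begin{myprop}\label{prop:strong}
\leavevmode
\begin{enumerate}[label=(\roman*)]
    \item Suppose that $\pen_D(x)-c\log(1+x)$ is bounded for some $c\in[0,1)$, and that $\est$ exists with probability 1. Then $\Prob(\norm{\est}>t)\geq t^{-r/2}/C$ for large $t$, whatever the choice of $\pen$.
    \item If $\pen_D=0$ and $\pen(x)=\rho\abs{x}$ with $\rho>0$, then also $\Prob(\norm{\est}>t)\leq Ct^{-r/2}$.
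    \item If $\pen_D(x)-c\log(1+x)$ is bounded below for some $c>1$, then $\norm{\est}$ has moments of all orders.
\end{enumerate}
\end{myprop}
\begin{proof}
(i) Suppose that $s_{11}\leq1/t$ with $t\geq1$, and add $t$ to $\hat\theta_{11}$. The log determinant increases by at least $\log(1+t/\hat\theta_{11})$. The trace term increases by at most 1, and the penalty by at most $c\log(1+t/\hat\theta_{11})+C$. Optimality gives $\hat\theta_{11}\geq t/C$. The claim follows because $s_{11}$ is a multiple of a $\chi^2_r$ variable.

(ii) This estimate exists whenever $S$ has positive diagonal \citep[Theorem 8.7]{Lauritzen2022}. Differentiating the objective along the ray through $\est$ gives $\tr(S\est)+\Pen(\est)=p$. Hence $\abs{\hat\theta_{ij}}\leq p/\rho$ for $i\neq j$, and $\sum_is_{ii}\hat\theta_{ii}\leq C\tau$. So $\norm{\est}>t$ implies $\norm{x_i}^2\leq C\tau/t$ for some $i$. Within $\{\tau\leq R\}$ this event has volume at most $R^Ct^{-r/2}$, and we sum as in Lemma \ref{lem:transfer}.

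(iii) Since $\pen_D(x)-\log x\to\infty$, the estimate exists for every $S$ \citep[Proposition 3]{Carter2025}. Comparing it with $I/\tau$ and using Hadamard's inequality gives
$$(c-1)\sum_{i=1}^p\log(1+\hat\theta_{ii})\leq p\log\tau+C .$$
Thus $\norm{\est}\leq\tau^C$, and $\tau$ has moments of all orders.
\end{proof}

\subsection{Penalties with a limiting growth rate}

Condition \eqref{eq:A} excludes terms such as $\log\log x$. These do not change the tail index, because all of our volume bounds are polynomial in $R$.

\begin{myprop}\label{prop:limit}
Suppose that $\pen_D(x)/\log x\to c_D\in[0,1)$ as $x\to\infty$, and that $\pen(x)/\log\abs{x}\to c_O\in[0,\infty)$ as $\abs{x}\to\infty$. Let $(c_D,c_O,r,p)$ meet the conditions for both bounds of Proposition \ref{prop:diag}, or those of Proposition \ref{prop:joint}. Then $\est$ exists with probability 1 and has the tail index given there.
\end{myprop}
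\begin{proof}
Fix a small $\epsilon>0$. Constants $C$ may now depend on $\epsilon$, but the constants implied by $O(\epsilon)$ do not. Condition \eqref{eq:A} holds with $b$ replaced by $C+\epsilon\log(1+\norm{\Theta})$. This adds $2\epsilon\log\norm{\Psi}$ to the right side of \eqref{eq:compare}. So Lemma \ref{lem:stable}(i) holds with $R=\tau^C\norm{\Psi}^{3\epsilon}$, and Lemma \ref{lem:stable}(ii) holds with the extra term $\epsilon\log(\norm{\Psi}\norm{\Psi'})$. Lemmas \ref{lem:profile}--\ref{lem:rare} and the bounds on $\vol\,\mathcal{U}_R(t)$ involve only $G$, and are unchanged.

For the upper bound, repeat the proof of Lemma \ref{lem:transfer} on each range $2^it\leq\norm{\Psi}<2^{i+1}t$. The $i$th range has probability at most $C(2^it)^{-\kappa/2+O(\epsilon)}$. Summing over $i\geq0$ gives existence and the bound $Ct^{-\kappa/2+O(\epsilon)}$.

For the lower bounds use the same events as before. All matrices being compared have norm at most $Ct$, so each use of Lemma \ref{lem:stable}(ii) loses at most $2\epsilon\log t+C$. In the proof of Proposition \ref{prop:joint} we now have $R\leq C\lambda_1^{3\epsilon}$, which enters in three places. The requirement $\lambda_1\geq R^{C_1}$ still holds for large $t$. The exponent $\delta$ becomes $\delta-O(\epsilon)$, which is still positive. The bounds on $\norm{X^\top y_V}$ and $\norm{y_{V_0}-y_1z}$ become $C\lambda_1^{3\epsilon/2}$, which is still negligible next to $\lambda_1^{1/2}$.

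In both cases we conclude that $\norm{\Psi}\geq t^{1-O(\epsilon)}/C$ with probability at least $t^{-\kappa/2}/C$. Since $\epsilon$ can be taken arbitrarily small, the tail index is $\kappa/2$.
\end{proof}

\end{document}
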